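# The polynomial degrees for which direct least-squares penalization of a planar Stokes control problem is optimally accurate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The velocity tracking problem for the Stokes equations is considered, with the constraint enforced by adding a negative-norm least-squares functional, divided by a parameter $\epsilon$, to the cost. Equal-order elements of degree $k$ are used on quasi-uniform triangulations of a convex polygon with $H^3$ Stokes regularity, e.g., a rectangle. The degrees are determined for which some choice of $\epsilon$ gives the optimal order $k$, for the velocity in $H^1$ and the pressure in $L^2$, on all such meshes and for all sufficiently regular solutions. The answer is not monotone in $k$. With discontinuous controls, the degrees that fail are exactly $3,\dots,6$. With continuous controls, they are exactly $3,\dots,9$. For continuous cubic and quartic elements, the best worst-case orders are shown to be exactly $18/7$ and $16/5$.

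## 1 Introduction

The simplest way to impose a partial differential equation in an optimal control problem is to add the squared norm of its residual, divided by a small parameter $\epsilon$, to the cost functional. The idea is classical [18], and it leads to one symmetric, positive definite system with no adjoint variables. However, $\epsilon$ is subject to opposing demands. It must be small to make the penalty error small, and if it is too small the finite element solution may be overconstrained, or *locked*.

Bochev and Gunzburger [4] examined this *direct penalization* for the Stokes velocity tracking problem, with the momentum residual measured in $H^{-1}$. They tied its behavior as $\epsilon\to0$ to an inf-sup condition for an implicitly defined multiplier space, concluded that locking could not be excluded, and developed a different method. Here we ask how accurate the direct method actually is: *for which polynomial degrees can $\epsilon$ be chosen so that it converges at the optimal order?*

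We answer this question for equal-order elements of degree $k$ with continuous pressures, on quasi-uniform triangulations of a convex polygon satisfying the regularity assumption (2.2). Errors are measured in $H^1$ for the velocity, $L^2$ for the pressure, and $H^{-1}$ for the control. Let $r=2$ if the discrete controls are discontinuous and $r=3$ if they are continuous. The table gives the worst-case order for the best choice of $\epsilon$. For $k\ge3$, the target velocity is assumed smooth in the sense of §2.1.

| Degree | Order | Parameter used |
|---|---|---|
| $k=1,2$ | $k$ | $\epsilon=h^k$ |
| $3\le k\le 3r$ | between $\frac{2k^2}{3k-2}$ and $k-\frac{k-2}{2k-1}$ | $\epsilon=h^{2k^2/(3k-2)}$ |
| $k=3,4$ with $r=3$ | exactly $18/7$ and $16/5$ | $\epsilon=h^{2k^2/(3k-2)}$ |
| $k\ge 3r+1$ | $k$ | any $\epsilon\le h^k$ |

The two optimal ranges have different causes. For $k\le2$, a duality argument recovers all the accuracy lost in the energy norm. For $k\ge3r+1$, the finite element space contains enough exact solutions of the Stokes system. The inf-sup condition does not separate the cases, since it fails for every $k$; see Remark 2.4.

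Penalty/least-squares methods for control problems are also analyzed in [5, 14]. For ordinary differential equations, [10] characterizes when $\epsilon$ and $h$ decouple in the error bounds, and [15] studies the choice of $\epsilon$. The standard energy argument for penalty methods [1] gives the bound $\epsilon+h^k/\sqrt\epsilon$, and hence only the order $2k/3$. Better accuracy is available from other methods, such as extrapolation in $\epsilon$ [12] and the least-squares formulations of [4, §5] and [13]. We know of no earlier determination of the order attainable by the direct method itself.

The link between locking and smooth splines is familiar from elasticity, where the splines are $C^1$ [2]. Here they are $C^2$ or $C^3$. De Boor and Höllig [7] proved that $C^r$ splines of degree at least $3r+2$ have full approximation order (see also [11, 17]), and de Boor and Jia [8] proved that this threshold is sharp. We need a version of the first result with clamped boundary conditions. We also need versions of the second result, and of the non-density theorem of de Boor and DeVore [6], for functions that are only approximately smooth. These versions are proved below. Spline results alone do not settle the question, because the penalized solution need not satisfy the constraint. Our lower bounds combine them with a mesh that varies on a scale intermediate between $h$ and $1$.

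In §2, we define the method and derive two properties of its solution. In §3, we prove the upper bounds for low and intermediate degrees, and in §4 those for high degrees. The lower bounds and the classification are given in §5. Computable negative norms are treated in §6.

## 2 The velocity tracking problem and its direct penalization

Let $\Omega\subset\mathbb R^2$ be a convex polygon. We write $\|\cdot\|_m$ for the $H^m(\Omega)$ norm, $(\cdot,\cdot)$ for the $L^2$ inner product, and $\|\cdot\|_{-1}$ for the norm dual to $\|\nabla\cdot\|_0$ on $H_0^1$. Set $\operatorname{curl}\psi=(\partial_2\psi,-\partial_1\psi)$ and
$$V=[H_0^1(\Omega)]^2\times L_0^2(\Omega)\times[L^2(\Omega)]^2,\qquad Y=[H^{-1}(\Omega)]^2\times L_0^2(\Omega).$$
Fix $\delta>0$ and a target $\hat{\mathbf u}\in[L^2(\Omega)]^2$. For $v=\{\mathbf v,q;\boldsymbol\sigma\}\in V$, define
$$Bv=\{-\Delta\mathbf v+\nabla q-\boldsymbol\sigma,\ \nabla\cdot\mathbf v\},\qquad \mathcal J(v)=\tfrac12\|\mathbf v-\hat{\mathbf u}\|_0^2+\tfrac\delta2\|\boldsymbol\sigma\|_0^2 .$$
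The tracking problem is to minimize $\mathcal J$ over $Z=\ker B$. Its solution is denoted by $z=\{\mathbf u,p;\boldsymbol\theta\}$.

We use the form $a(v,v')=(\mathbf v,\mathbf v')+\delta(\boldsymbol\sigma,\boldsymbol\sigma')$ and the notation
$$|v|_a^2=a(v,v),\qquad \|v\|_\epsilon^2=|v|_a^2+\epsilon^{-1}\|Bv\|_Y^2,\qquad \|v\|_{(n)}=\|\mathbf v\|_{n+1}+\|q\|_n+\|\boldsymbol\sigma\|_{n-1}.$$
Errors are measured in $\|\cdot\|_{(0)}$. The well-posedness of the Stokes system [4, (3.8)] gives
$$\|Bv\|_Y\le C\|v\|_{(0)},\qquad \|v\|_{(0)}\le C\big(\|Bv\|_Y+\|\boldsymbol\sigma\|_{-1}\big).\tag{2.1}$$
Throughout, we assume that
$$\|v\|_{(2)}\le C\|\boldsymbol\sigma\|_1\qquad\text{for all }v\in Z\text{ with }\boldsymbol\sigma\in[H^1(\Omega)]^2.\tag{2.2}$$
In terms of the stream function, this is $H^4$ regularity for the clamped biharmonic problem. It holds if no interior angle exceeds $126^\circ$ [3].

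### 2.1 Lagrange multipliers and smooth targets

**Proposition 2.1** *For $\mathbf f\in[L^2(\Omega)]^2$ and $\boldsymbol\phi\in[H^1(\Omega)]^2$, there is a unique pair $\{y,\Xi\}\in Z\times Y$ such that*
$$a(y,v)+(\Xi,Bv)_Y=(\mathbf f,\mathbf v)+(\boldsymbol\phi,\boldsymbol\sigma)\qquad\forall v\in V.\tag{2.3}$$
*Moreover, $\|y\|_{(2)}+\|\Xi\|_Y\le C(\|\mathbf f\|_0+\|\boldsymbol\phi\|_1)$.*

*Proof:* Existence, uniqueness, and the bound in $V\times Y$ are given in [4, Propositions 2.2 and 4.1]. Write $\Xi=\{-\Delta\boldsymbol\lambda,\mu\}$ with $\boldsymbol\lambda\in[H_0^1(\Omega)]^2$. Taking $v=\{\mathbf 0,0;\boldsymbol\sigma\}$ shows that the control component of $y$ is $(\boldsymbol\phi+\boldsymbol\lambda)/\delta$. Now apply (2.2). □

For $\mathbf f=\hat{\mathbf u}$ and $\boldsymbol\phi=\mathbf 0$ we have $y=z$, and we denote the multiplier by $\Lambda$. Given $k\ge3$, we call the target *smooth* if $\|z\|_{(k)}<\infty$ and $\Lambda=Bw$ for some $w\in V$ with $\|w\|_{(k)}<\infty$. Writing $\Lambda=\{-\Delta\boldsymbol\lambda,\mu\}$, the second condition holds if $\boldsymbol\lambda\in H^{k+1}$ and $\mu$ is the divergence of a field in $H^{k+1}\cap H_0^1$.

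For example, if $\psi\in C_c^\infty(\Omega)$, substitution in (2.3) shows that the following target is smooth:
$$\mathbf u=\operatorname{curl}\psi,\quad \hat{\mathbf u}=\mathbf u+\delta\Delta^2\mathbf u,\quad z=\{\mathbf u,0;-\Delta\mathbf u\},\quad w=\{-\delta\Delta\mathbf u,0;\mathbf 0\}.\tag{2.4}$$

### 2.2 The discrete penalized problem

We consider quasi-uniform families of triangulations: every triangle has diameter at most $h$ and contains a disc of radius $ch$. We always take $h$ sufficiently small. The space $V^h\subset V$ consists of the triples whose components are piecewise polynomials of degree at most $k$, with continuous velocity and pressure. The control is subject either to no continuity requirement ($r=2$) or to continuity ($r=3$).

The direct method [4, §4.1] defines $z_\epsilon^h=\{\mathbf u_\epsilon^h,p_\epsilon^h;\boldsymbol\theta_\epsilon^h\}$ as the minimizer over $V^h$ of
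$$\mathcal J_\epsilon(v)=\mathcal J(v)+\frac1{2\epsilon}\|Bv\|_Y^2 .$$
It exists and is unique by (2.1).

Constants may depend on $\Omega$, $\delta$, $k$, and the quasi-uniformity constant, and on the target when it is assumed smooth. They never depend on $h$ or $\epsilon$.

For $2\le n\le\max\{k,2\}$, interpolation of the state and $L^2$ projection of the control give $v^h\in V^h$ with
$$|v-v^h|_a\le Ch^{n-1}\|v\|_{(n)},\qquad \|v-v^h\|_{(0)}\le Ch^{\min\{n,k\}}\|v\|_{(n)}.\tag{2.5}$$

### 2.3 Two properties of the discrete minimizer

**Proposition 2.2** *The triple $z_\epsilon^h$ minimizes*
$$\Phi_\epsilon(v)=|v-z|_a^2+\epsilon^{-1}\|Bv-\epsilon\Lambda\|_Y^2$$
*over $V^h$. If $\rho^2$ denotes the minimum value, then*
$$(\hat{\mathbf u},\mathbf u_\epsilon^h-\mathbf u)=\epsilon\|\Lambda\|_Y^2-\rho^2,\tag{2.6}$$
*and this quantity is a nondecreasing function of $\epsilon$.*

*Proof:* Expanding $\mathcal J$ about $z$ and using (2.3) gives $2\mathcal J(v)=2\mathcal J(z)-2(\Lambda,Bv)_Y+|v-z|_a^2$. Hence
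$$2\mathcal J_\epsilon(v)=2\mathcal J(z)-\epsilon\|\Lambda\|_Y^2+\Phi_\epsilon(v).$$
Testing the two optimality conditions with their own solutions gives
$$2\mathcal J(z)=\|\hat{\mathbf u}\|_0^2-(\hat{\mathbf u},\mathbf u),\qquad 2\mathcal J_\epsilon(z_\epsilon^h)=\|\hat{\mathbf u}\|_0^2-(\hat{\mathbf u},\mathbf u_\epsilon^h).$$
This proves (2.6). The monotonicity follows because $\min_{V^h}\mathcal J_\epsilon$ is nonincreasing in $\epsilon$. □

For any target, it follows that
$$\rho\le\inf_{v^h\in V^h}\|z-v^h\|_\epsilon+\sqrt\epsilon\,\|\Lambda\|_Y.\tag{2.7}$$
For a smooth target, we may instead evaluate $\Phi_\epsilon$ at $v^h+\epsilon w^h$, where $w^h$ approximates $w$ as in (2.5). This gives
$$\rho\le\inf_{v^h\in V^h}\|z-v^h\|_\epsilon+C(\epsilon+\sqrt\epsilon\,h^k).\tag{2.8}$$

The next result is an Aubin–Nitsche argument. Let
$$\gamma=\sup_{y\in Z,\ \|y\|_{(2)}\le1}\ \inf_{y^h\in V^h}\|y-y^h\|_\epsilon .$$

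**Proposition 2.3** *For every $\epsilon>0$,*
$$\|z-z_\epsilon^h\|_{(0)}\le C\big(\epsilon\|\Lambda\|_Y+(\sqrt\epsilon+\gamma)\rho\big).\tag{2.9}$$

*Proof:* Let $\zeta=z_\epsilon^h-z$. By Proposition 2.2, $\|B\zeta\|_Y\le\sqrt\epsilon\rho+\epsilon\|\Lambda\|_Y$ and
$$a(\zeta,y^h)+\epsilon^{-1}(B\zeta-\epsilon\Lambda,By^h)_Y=0\qquad\forall y^h\in V^h.$$
Given $\boldsymbol\phi\in[H_0^1(\Omega)]^2$, let $\{y,\Xi\}$ solve (2.3) with $\mathbf f=\mathbf 0$. Since $By=0$,
$$(\boldsymbol\phi,\boldsymbol\theta_\epsilon^h-\boldsymbol\theta)=a(\zeta,y-y^h)+\epsilon^{-1}\big(B\zeta-\epsilon\Lambda,B(y-y^h)\big)_Y+(\Xi,B\zeta)_Y .$$
The first two terms together are at most $\rho\|y-y^h\|_\epsilon$. Thus $\|\boldsymbol\theta_\epsilon^h-\boldsymbol\theta\|_{-1}\le C(\gamma\rho+\|B\zeta\|_Y)$, and (2.1) completes the proof. □

**Remark 2.4** In our notation, the implicit multiplier space of [4, Remark 2.23] is $BV^h$. Its inf-sup constant is $O(h)$ for every $k$. To see this, let $R\boldsymbol\sigma$ be the component of $B\{\mathbf 0,0;\boldsymbol\sigma\}$ orthogonal to the residuals of all discrete triples with zero control. The $H^2$ regularity of the Stokes problem [16] gives $\|R\boldsymbol\sigma\|_Y\le Ch\|\boldsymbol\sigma\|_0$. The element $\Xi=R(x_2^k,0)$ of $BV^h$ is nonzero, because $-\Delta\mathbf v^h+\nabla q^h$ has degree less than $k$ on each triangle. For every $v^h\in V^h$, it satisfies $(\Xi,Bv^h)_Y=(\Xi,R\boldsymbol\sigma^h)_Y\le Ch\|\Xi\|_Y\|v^h\|_V$.

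## 3 Error estimates via duality

### 3.1 Linear and quadratic elements

**Theorem 3.1** *Let $k\in\{1,2\}$. For every target and every $0<\epsilon\le1$,*
$$\|z-z_\epsilon^h\|_{(0)}\le C\big(\epsilon+h^{2k}/\epsilon\big)\|\hat{\mathbf u}\|_0 .$$
*In particular, $\epsilon=h^k$ gives the optimal order.*

*Proof:* By (2.5) with $n=2$, $\gamma\le C(h+h^k/\sqrt\epsilon)$. By (2.7) and Proposition 2.1, $\rho\le C(\sqrt\epsilon+\gamma)\|\hat{\mathbf u}\|_0$. Insert these bounds in (2.9) and use $h^2\le h^k\le\epsilon+h^{2k}/\epsilon$. □

### 3.2 Elements of higher degree

For $k\ge3$, the dual solution is not regular enough to exploit the polynomial degree, so we smooth it within $Z$. Let $D(x,\ell)$ denote the open disc with center $x$ and radius $\ell$.

**Proposition 3.2** *Let $m\ge4$, $\psi\in H^m(\Omega)\cap H_0^2(\Omega)$, and $x\in\overline\Omega$. Let $\ell$ be sufficiently small and $\omega=\Omega\cap D(x,\ell)$. There is a polynomial $\pi$ of degree less than $m$ that vanishes, together with its gradient, on each side of $\Omega$ meeting $D(x,\ell/2)$, and that satisfies*
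$$|\psi-\pi|_{H^i(\omega)}\le C\ell^{m-i}|\psi|_{H^m(\omega)},\qquad 0\le i\le m.$$

*Proof:* The set $\omega$ is convex and contains a disc of radius $c\ell$. The Bramble–Hilbert lemma therefore gives a polynomial $\pi_0$ satisfying the estimate.

At most two sides meet $D(x,\ell/2)$, and each contains a segment of length $c\ell$ in $\overline\omega$. If there are two, they share a corner within distance $C\ell$ of $x$. Place the origin at that corner, or on the segment if there is only one side, and rescale so that $\ell=1$.

On these segments, the traces of $\pi_0$ and $\nabla\pi_0$ equal those of $\pi_0-\psi$ and $\nabla(\pi_0-\psi)$. They are thus bounded by $C|\psi|_{H^m(\omega)}$. The map taking a polynomial to these traces is one of finitely many fixed linear maps, so it has a bounded right inverse on its range. Subtract from $\pi_0$ the polynomial given by this right inverse. □

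**Theorem 3.3** *Let $k\ge3$, let the target be smooth, and let $\epsilon=h^{2k^2/(3k-2)}$. Then*
$$\|z-z_\epsilon^h\|_{(0)}\le Ch^{2k^2/(3k-2)} .$$

*Proof:* Let $\ell=h^{2k/(3k-2)}$, so that $h\le\ell$, $\epsilon=\ell^k$, and $h^k/\sqrt\epsilon=\ell^{k-1}$. By (2.5),
$$\inf_{v^h\in V^h}\|v-v^h\|_\epsilon\le C\ell^{k-1}\|v\|_{(k)}.\tag{3.1}$$
Hence (2.8) gives $\rho\le C\ell^{k-1}$.

Let $y\in Z$ with $\|y\|_{(2)}\le1$. Denote its pressure by $q$ and write its velocity as $\operatorname{curl}\psi$, with $\psi\in H^4\cap H_0^2$. Take a smooth partition of unity $\{\varphi_i\}$ on $\overline\Omega$, subordinate to discs $D(x_i,\ell/2)$ of bounded overlap, with $x_i\in\overline\Omega$ and $|\partial^\alpha\varphi_i|\le C\ell^{-|\alpha|}$. Set $\psi_\ell=\sum_i\varphi_i\pi_i$, where $\pi_i$ is given by Proposition 3.2 with $m=4$.

Then $\psi_\ell\in H_0^2(\Omega)$. The identity $\psi_\ell-\pi_i=\sum_j\varphi_j(\pi_j-\pi_i)$ and inverse estimates for polynomials give
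$$\|\psi-\psi_\ell\|_3\le C\ell,\qquad\|\psi_\ell\|_{k+2}\le C\ell^{2-k}.$$
Mollifying an extension of $q$ and subtracting the mean gives $q_\ell$ with $\|q-q_\ell\|_1\le C\ell$ and $\|q_\ell\|_k\le C\ell^{2-k}$. The triple
$$y_\ell=\{\operatorname{curl}\psi_\ell,\ q_\ell;\ -\Delta\operatorname{curl}\psi_\ell+\nabla q_\ell\}$$
belongs to $Z$. Consequently $\|y-y_\ell\|_\epsilon=|y-y_\ell|_a\le C\ell$, while $\|y_\ell\|_{(k)}\le C\ell^{2-k}$. Applying (3.1) to $y_\ell$ gives $\gamma\le C\ell$. The right-hand side of (2.9) is therefore at most $C\ell^k$. □

## 4 Approximation by discrete solutions of the constraint

### 4.1 The discrete kernel

The *star* of a vertex is the union of the triangles containing it.

**Proposition 4.1** *Let $\omega$ be the interior of the union of two adjacent triangles, or of the star of an interior vertex. If $v\in V^h$ satisfies $Bv=0$ in $\omega$, then $\mathbf v=\operatorname{curl}s$ in $\omega$, where $s$ is a $C^r$ piecewise polynomial of degree at most $k+1$.*

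*Proof:* Since $\mathbf v$ is continuous and divergence free, it has a piecewise polynomial stream function $s\in C^1$. Since $\Delta\mathbf v=\nabla q-\boldsymbol\sigma\in L^2(\omega)$, the normal derivative of $\mathbf v$ has no jumps. Thus $s\in C^2$.

If $\boldsymbol\sigma$ is continuous, the jumps across an edge with normal $\mathbf n$ satisfy $[\partial_n^2\mathbf v]=[\partial_nq]\,\mathbf n$. The tangential component of this identity is $[\partial_n^3s]=0$, so $s\in C^3$. □

### 4.2 Splines with clamped boundary conditions

**Proposition 4.2** *Let $x$ be an endpoint of an interior edge $e$. Use Cartesian coordinates $(t,n)$ centered at $x$, with $e$ on the positive $t$-axis. Given $c_0,\dots,c_{r-2}$, there is a $C^r$ piecewise polynomial $f$ on the star of $x$, homogeneous of degree $2r$, such that*
$$\partial_n^jf=j!\,c_j\,t^{2r-j}\quad\text{on }e,\qquad 0\le j\le r-2 .$$
*It is supported on the two triangles containing $e$, and its derivatives of order at most $r$ vanish on all other edges at $x$. Its coefficients are bounded by $C\max_j|c_j|$.*

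*Proof:* The other edges at $x$ of the two triangles lie on lines $t+\beta_\pm n=0$, with $\beta_\pm$ bounded. Consider the power series in $\xi$ of $(1+\beta\xi)^{-r-1}\sum_{j=0}^rc_j\xi^j$. Its coefficient of $\xi^r$ is
$$F(\beta)=\sum_{j=0}^r\binom{-r-1}{r-j}c_j\beta^{r-j}.$$
The numbers $c_{r-1}$ and $c_r$ are still free, and they determine the linear and constant terms of $F$. By polynomial division, we can choose them, with the required bound, so that $(\beta-\beta_+)(\beta-\beta_-)$ divides $F$.

Let $Q_\pm$ be the series for $\beta=\beta_\pm$, truncated at degree $r-1$. Then
$$(1+\beta_\pm\xi)^{r+1}Q_\pm(\xi)=\sum_{j=0}^rc_j\xi^j+O(\xi^{r+1}).$$
On the two triangles, take $f=(t+\beta_\pm n)^{r+1}t^{r-1}Q_\pm(n/t)$. □

**Proposition 4.3** *Let $r\in\{2,3\}$, $d\ge3r+2$, and $4\le m\le d+1$. For every $\psi\in H^m(\Omega)\cap H_0^2(\Omega)$, there is a $C^r$ piecewise polynomial $s\in H_0^2(\Omega)$ of degree at most $d$ such that $\|\psi-s\|_3\le Ch^{m-3}\|\psi\|_m$.*

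*Proof:* For each vertex $x$, let $\pi_x$ be given by Proposition 3.2 with $\ell=2h$. On each edge $e=[x,x']$, we fix a normal and construct polynomials $g_{e,j}$ of degree at most $d-j$, for $0\le j\le r$. These will be the traces of $\partial_n^js$. In each case, $g_{e,j}-\partial_n^j\pi_x$ is taken to be the polynomial of least degree satisfying the stated Hermite conditions.

*Step 1.* For $j\le r-2$, require $g_{e,j}$ to agree through order $2r-1-j$ with $\partial_n^j\pi_x$ at $x$ and with $\partial_n^j\pi_{x'}$ at $x'$. These $2(2r-j)$ conditions can be met because $d\ge3r+2\ge4r-1$.

*Step 2.* For each interior edge $e$ and each of its endpoints $x$, choose $f_{x,e}$ by Proposition 4.2 so that $\partial_n^j(\pi_x+f_{x,e})$ agrees with $g_{e,j}$ through order $2r-j$ at $x$, for $j\le r-2$. No correction is needed on a boundary edge, where both $g_{e,j}$ and $\partial_n^j\pi_x$ vanish for these $j$. Set $J_x=\pi_x+\sum_ef_{x,e}$. This is a $C^r$ piecewise polynomial on the star of $x$.

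*Step 3.* For $j=r-1$ and $j=r$, require $g_{e,j}$ to agree through order $2r-j$ with $\partial_n^jJ_x$ at $x$ and with $\partial_n^jJ_{x'}$ at $x'$. This needs $2(2r-j+1)\le d-j+1$, which follows from $d\ge3r+2$.

At this point, for all $j\le r$, $g_{e,j}$ agrees with $\partial_n^jJ_x$ through order $2r-j$ at each endpoint $x$ of $e$. On boundary edges, $g_{e,0}=g_{e,1}=0$.

*Step 4.* On a triangle $T$, prescribing $\partial_n^js=g_{e,j}$ for $j\le r$ is equivalent to prescribing the Bernstein–Bézier coefficients in the $r+1$ rows nearest $e$. Suppose a coefficient is prescribed by two edges meeting at $x$. For either edge, it depends only on derivatives at $x$ of normal order at most $r$ and total order at most $2r$. Both edges therefore assign it the corresponding coefficient of $J_x|_T$, and the prescriptions are consistent. Take the remaining coefficients from $\pi_x$, for any one vertex $x$ of $T$.

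The resulting function $s$ belongs to $C^r\cap H_0^2$. The coefficients of $s-\pi_x$ on $T$ depend linearly on the differences of the three vertex polynomials of $T$. After scaling, this dependence is bounded in terms of the shape regularity. Hence
$$\|s-\pi_x\|_{L^2(T)}\le C\max_{x'}\|\pi_{x'}-\pi_x\|_{L^2(T)},$$
where $x'$ ranges over the vertices of $T$. Proposition 3.2, an inverse estimate, and summation over $T$ give the result. □

### 4.3 Absence of locking

**Theorem 4.4** *Let $k\ge3r+1$ and let the target be smooth. Then, for all $0<\epsilon\le1$,*
$$\|z-z_\epsilon^h\|_{(0)}\le C(\epsilon+h^k).$$

*Proof:* Let $n\in\{2,k\}$, and let $y\in Z$ have velocity $\operatorname{curl}\psi$ and pressure $q$, with $\|y\|_{(n)}<\infty$. Take $s$ from Proposition 4.3 with $d=k+1$ and $m=n+2$. Since $k\ge5$, there is a $C^1$ piecewise polynomial $q^h$ of degree $k$ with $\|q-q^h\|_1\le Ch^{n-1}\|q\|_n$ [17]. We may give it zero mean. Set
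$$y^h=\{\operatorname{curl}s,\ q^h;\ -\Delta\operatorname{curl}s+\nabla q^h\}.$$
The control of $y^h$ is a piecewise polynomial, and it is continuous if $r=3$. Thus $y^h\in V^h\cap Z$, and
$$\|y-y^h\|_\epsilon=|y-y^h|_a\le Ch^{n-1}\|y\|_{(n)}.\tag{4.1}$$
It follows that $\gamma\le Ch$ and, by (2.8), that $\rho\le C(h^{k-1}+\epsilon)$. Now apply (2.9), noting that $\sqrt\epsilon\,h^{k-1}\le\epsilon+h^{2k-2}$. □

## 5 Locking for the intermediate degrees

In this section, $3\le k\le3r$. We construct a mesh with many small coarse patches, surrounded by triangles that are finer by a fixed factor. On a coarse patch, an accurate velocity necessarily has a residual of size $h^k$. A single polynomial solution of the Stokes system is less accurate there, but has no residual. Comparison with such polynomials will show that the penalized minimizer also gives up accuracy.

We treat two cases together, indexed by an integer $j$. The choice $j=1$ is always allowed. The choice $j=k$ is allowed when $r=3$ and $k\in\{3,4\}$. Set
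$$\ell=h^{(k+j)/(2k-2+j)},\qquad \tau=h^k(\ell/h)^j .$$
Since $k>2$, we have, as $h\to0$,
$$\ell\to0,\qquad h/\ell\to0,\qquad h^k/\tau\to0,\qquad \tau\le\ell^k,\qquad \tau\ell^{2k-2}=h^{2k}.\tag{5.1}$$

### 5.1 The target and the meshes

Fix a triangulation of $\Omega$ and one of its triangles $T_0$. Divide every triangle uniformly into $N^2$ congruent triangles, and call the result the *base mesh*, of size $h$. Inside $T_0$ it is a three-direction mesh. Its *upward* triangles have vertices $hP_1,hP_2,hP_3$ relative to their centroids, where the vectors $P_i$ are fixed and sum to zero. Let $D_1=(P_3-P_2)\cdot\nabla$, and define $D_2$ and $D_3$ cyclically.

**Proposition 5.1** *There are homogeneous constant-coefficient operators $A_1,A_2,A_3$ of order $k+1$ such that $D_i^{k+1-r}$ divides $A_i$ and*
$$A_1+A_2+A_3=0,\qquad D_1A_2-D_2A_1\ne0 .$$

*Proof:* Each $A_i$ ranges over a space of dimension $r+1$. The triples with sum zero therefore form a space of dimension at least $3(r+1)-(k+2)=3r+1-k\ge1$.

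If also $D_1A_2=D_2A_1$, then $A_i=D_iH$ for a single operator $H$ of order $k$ that is divisible by $(D_1D_2D_3)^{k-r}$. Such triples form a space of dimension $\max\{0,3r+1-2k\}$, which is smaller. □

Define a nonzero operator of order $k+2$ by
$$\mathcal L=D_1A_2-D_2A_1\quad\text{if }j=1,\qquad \mathcal L=D_1^2D_2^2D_3^{k-2}\quad\text{if }j=k .$$
Fix a disc $G$ whose closure lies in the interior of $T_0$. Choose $\psi\in C_c^\infty(\Omega)$ equal on $G$ to a polynomial of degree $k+2$ with $\mathcal L\psi=1$, and define the target by (2.4). Note that $\Lambda\ne0$.

Let $x_i$ be the points of $8\ell\,\mathbb Z^2$ for which $D(x_i,4\ell)\subset G$. Their number is comparable to $\ell^{-2}$. Let $M$ be an integer, to be fixed independently of $h$. Divide each base triangle that meets none of the discs $D(x_i,2\ell)$ into $M^2$ congruent *fine* triangles. In each undivided triangle that acquires hanging nodes, join the centroid to all nodes on its boundary.

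For fixed $M$, this gives a quasi-uniform family of triangulations. For small $h$, it coincides with the base mesh on the discs $D(x_i,3\ell/2)$, and every triangle that is not fine lies in some $D(x_i,3\ell)$. In the rest of §5, $V^h$ is defined on this mesh, and constants are independent of $M$ until $M$ is fixed.

### 5.2 A lower bound for the residual

**Proposition 5.2** *There is $c_0>0$ such that, for small $h$ and all $v\in V^h$,*
$$c_0h^k\le\|Bv\|_Y+(h/\ell)^j\|\mathbf u-\mathbf v\|_1.\tag{5.2}$$

*Proof:* Fix $\chi_0\in C_c^\infty(D(0,1))$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $D(0,3/4)$. Set $\chi=\sum_i\chi_0((\cdot-x_i)/\ell)$. Only base triangles near the support of $\chi$ will be used.

For a patch $\omega$ as in Proposition 4.1, let
$$R_\omega^2=\|-\Delta\mathbf v+\nabla q-\boldsymbol\sigma\|_{H^{-1}(\omega)}^2+\|\nabla\cdot\mathbf v\|_{L^2(\omega)}^2 .$$
Bounded overlap gives $\sum_\omega R_\omega^2\le C\|Bv\|_Y^2$. There are $O(h^{-2})$ patches, so
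$$\sum_\omega R_\omega\le Ch^{-1}\|Bv\|_Y.\tag{5.3}$$
The quantity $R_\omega$ is unchanged if $\omega$ is scaled by $1/h$ and $\{\mathbf v,q;\boldsymbol\sigma\}$ is replaced by $\{\mathbf v,hq;h^2\boldsymbol\sigma\}$. On the scaled patch, it is a seminorm on a fixed finite-dimensional space. It therefore controls every linear map that vanishes on its kernel.

To a homogeneous scalar operator $A$ of positive order, Euler's identity associates a row operator $\widetilde A$ of one order less. This operator depends linearly on $A$ and satisfies $\widetilde A\operatorname{curl}=A$.

*The case $j=1$.* The function $\widetilde A_i\mathbf v$, computed on each triangle, is piecewise constant. Consider an edge $e$ in the direction of $D_i$, with two-triangle patch $\omega$. If $R_\omega=0$, then $\mathbf v=\operatorname{curl}s$ with $s\in C^r$. The two pieces of $s$ differ by $L^{r+1}Q$, where $L$ is an affine function vanishing on $e$ and $\deg Q\le k-r$. This difference is annihilated by $A_i$. Hence, for general $v$,
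$$\big|[\widetilde A_i\mathbf v]_e\big|\le Ch^{-k}R_\omega.\tag{5.4}$$

Let $g_i(T)$ be the value of $\widetilde A_i(\mathbf v-\mathbf u)$ at the centroid $x_T$ of $T$. Since $\mathbf u$ is a polynomial on $G$, an inverse estimate applies, and
$$\sum_{i=1}^3g_i(T)=0,\qquad |g_i(T)|\le Ch^{-k}\|\mathbf u-\mathbf v\|_{H^1(T)}.\tag{5.5}$$
If $T$ is upward, its neighbor $T_i$ across the edge $e_i$ in the direction of $D_i$ has centroid $x_T-hP_i$. The functions $A_i\psi$ are affine on $G$, and $-\sum_i(P_i\cdot\nabla)A_i=\mathcal L$. Taking jumps from $T$ to $T_i$, we obtain
$$h=\sum_i[\widetilde A_i\mathbf v]_{e_i}-\sum_ig_i(T_i).$$

Multiply this identity by $\chi(x_T)$ and sum over the upward triangles. The left-hand side is at least $ch^{-1}$. By (5.3) and (5.4), the jumps contribute at most $Ch^{-k-1}\|Bv\|_Y$. Grouping the remaining terms by downward triangles $T'$ and using (5.5), we bound their contribution by
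$$\Big|\sum_{T'}\sum_i\big(\chi(x_{T'}+hP_i)-\chi(x_{T'})\big)g_i(T')\Big|\le C\,\frac h\ell\,h^{-k-1}\|\mathbf u-\mathbf v\|_1 .$$
This proves (5.2) for $j=1$.

*The case $j=k$.* Let $\omega$ be the interior of the star of a vertex, taken as the origin, and suppose that $R_\omega=0$. Then $\mathbf v=\operatorname{curl}s$ with $s\in C^3$. The six edges at the origin lie on three lines $L_i=0$. In suitable linear coordinates, $L_1=\xi$, $L_2=\eta$, and $L_3=\xi-\eta$. Across each edge, the pieces of $s$ differ by $L_i^4Q$ with $\deg Q\le k-3\le1$.

A relation $\sum_iL_i^4Q_i=0$ with affine $Q_i$ is trivial. Indeed, $\xi^4$, $\eta^4$, and $(\xi-\eta)^4$ are independent, so the constant terms vanish. If $Q_3=b_1\xi+b_2\eta$, the coefficients of $\xi^3\eta^2$ and $\xi^2\eta^3$ give $6b_1-4b_2=6b_2-4b_1=0$. Thus $Q_3=0$, and then $Q_1=Q_2=0$.

The six differences around the origin sum to zero, so the two halves of each line carry the same jump. Consequently
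$$s=\pi+\sum_i\max\{L_i,0\}^4\,Q_i,\qquad\deg\pi\le k+1,\quad\deg Q_i\le k-3 .$$
Hence $\widetilde{\mathcal L}\mathbf v=\mathcal Ls=0$ in the sense of distributions on $\omega$. For general $v$, scaling now gives
$$|\langle\widetilde{\mathcal L}\mathbf v,\phi\rangle|\le CR_\omega|\phi|_{H^k(\omega)}\qquad\forall\phi\in C_c^\infty(\omega).$$

Take a smooth partition of unity $\{\varphi_\omega\}$ at scale $h$, subordinate to the vertex stars. Then $|\chi\varphi_\omega|_{H^k(\omega)}\le Ch^{1-k}$. Using (5.3), we find
$$c\le\int_\Omega\chi=\langle\widetilde{\mathcal L}(\mathbf u-\mathbf v),\chi\rangle+\sum_\omega\langle\widetilde{\mathcal L}\mathbf v,\chi\varphi_\omega\rangle\le C\ell^{-k}\|\mathbf u-\mathbf v\|_1+Ch^{-k}\|Bv\|_Y .$$
This is (5.2) for $j=k$. □

### 5.3 A lower bound for the error

**Theorem 5.3** *Let $3\le k\le3r$. There are a smooth target, a quasi-uniform family of triangulations, and $c>0$ such that, for all small $h$,*
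$$\inf_{\epsilon>0}\|\mathbf u-\mathbf u_\epsilon^h\|_1\ge c\,h^{k-(k-2)/(2k-1)}.$$
*If $r=3$ and $k\in\{3,4\}$, they can be chosen so that the exponent is $2k^2/(3k-2)$ instead.*

*Proof:* The two powers of $h$ are the values of $\tau$ for $j=1$ and $j=k$.

*Step 1: a comparison function.* Let $\pi_i$ be the Taylor polynomial of $\psi$ of degree $k+1$ at $x_i$, and set
$$\psi_\ell=\psi-\sum_i\chi_0\Big(\frac{\cdot-x_i}{4\ell}\Big)(\psi-\pi_i).$$
Then $\psi_\ell=\pi_i$ on $D(x_i,3\ell)$, and $\|\psi-\psi_\ell\|_{W^{n,\infty}}\le C\ell^{k+2-n}$ for $n\le k+2$. Hence the triple $y=\{\operatorname{curl}\psi_\ell,0;-\Delta\operatorname{curl}\psi_\ell\}\in Z$ satisfies $|y-z|_a\le C\ell^{k-1}$.

Define $y^h\in V^h$ by Lagrange interpolation, adding cubic bubbles to the control so as to preserve its mean on each triangle. The error $y-y^h$ vanishes outside the fine triangles. These have diameter at most $h/M$ and shapes independent of $M$. Therefore
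$$|y-y^h|_a\le Ch^{k-1},\qquad\|By^h\|_Y\le C\|y-y^h\|_{(0)}\le C(h/M)^k .$$
The preserved means supply the extra factor $h/M$ in the $H^{-1}$ norm of the control.

Let $w^h$ be the Lagrange interpolant of the triple $w$ in (2.4). If $\epsilon\le\tau$ and $h$ is small, depending on $M$, then $\|w^h\|_V\le C$ and $\epsilon\|Bw^h-\Lambda\|_Y\le(h/M)^k$. Evaluating $\Phi_\epsilon$ at $y^h+\epsilon w^h$ and using (5.1) gives
$$\rho\le C\big(\ell^{k-1}+\epsilon^{-1/2}(h/M)^k\big)\qquad\text{for }\epsilon\le\tau.\tag{5.6}$$

*Step 2: small parameters.* Let $0<\kappa\le1$ and $\epsilon\le\kappa\tau$. Set $v=z_\epsilon^h-\epsilon w^h\in V^h$. By (5.6) and (5.1),
$$\|Bv\|_Y\le\sqrt\epsilon\,\rho+(h/M)^k\le C\big(\sqrt\kappa+M^{-k}\big)h^k .$$
Fix $M$ large and $\kappa$ small, so that this is at most $c_0h^k/2$. Proposition 5.2 then gives $\|\mathbf u-\mathbf v\|_1\ge c_0\tau/2$. Since $\|\mathbf v-\mathbf u_\epsilon^h\|_1\le C\kappa\tau$, a further reduction of $\kappa$ yields $\|\mathbf u-\mathbf u_\epsilon^h\|_1\ge c_0\tau/4$.

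*Step 3: large parameters.* At $\epsilon=\kappa\tau$, (5.6) and (5.1) give $\rho^2\le Ch^{2k}/(\kappa\tau)=o(\tau)$. By (2.6) and its monotonicity, for small $h$,
$$(\hat{\mathbf u},\mathbf u_\epsilon^h-\mathbf u)\ge\tfrac12\kappa\tau\|\Lambda\|_Y^2\qquad\text{for all }\epsilon\ge\kappa\tau .$$
Thus $\|\mathbf u-\mathbf u_\epsilon^h\|_0\ge c\tau$ in this range. □

Theorems 3.1, 3.3, 4.4, and 5.3 together answer the question posed in §1.

**Theorem 5.4** *Let $\Omega$ be a convex polygon satisfying (2.2). Call the degree $k$ optimal if, for every quasi-uniform family of triangulations and every target (smooth, if $k\ge3$), some choice $\epsilon=\epsilon(h)$ gives $\|z-z_\epsilon^h\|_{(0)}=O(h^k)$.*

1. *With discontinuous controls, $k$ is optimal if and only if $k\le2$ or $k\ge7$.*
2. *With continuous controls, $k$ is optimal if and only if $k\le2$ or $k\ge10$.*
3. *With continuous controls, the largest order that can be guaranteed in this sense is $18/7$ for $k=3$ and $16/5$ for $k=4$.*

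*The same statements hold if only the $H^1$ error of the velocity is measured.*

**Remark 5.5** The negative statements concern the worst quasi-uniform meshes, and particular meshes may give better orders. For the nonoptimal cases not covered by part 3, we have not determined the exact order. It lies between the exponents of Theorems 3.3 and 5.3.

## 6 Computable negative norms

In computations, the $H^{-1}$ norm is replaced by a discrete equivalent; see [9] and [4, §6.1]. For a discrete momentum residual $\mathbf f=-\Delta\mathbf v+\nabla q-\boldsymbol\sigma$, a standard replacement for $\|\mathbf f\|_{-1}^2$ is
$$\sup_{\boldsymbol\xi^h}\frac{\langle\mathbf f,\boldsymbol\xi^h\rangle^2}{\|\nabla\boldsymbol\xi^h\|_0^2}+h^2\sum_T\|\mathbf f\|_{L^2(T)}^2+h\sum_e\|[\partial_n\mathbf v]\|_{L^2(e)}^2 .$$
Here $\boldsymbol\xi^h$ ranges over the nonzero discrete velocities and $e$ over the interior edges. The first term may in turn be evaluated with a spectrally equivalent preconditioner. The optimal degrees remain optimal under any such replacement.

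**Proposition 6.1** *Replace $\|\cdot\|_Y$ in $\mathcal J_\epsilon$ by an inner-product norm on $BV^h$ that is equivalent to it uniformly in $h$. Then Theorem 3.1 still holds. If $k\ge3r+1$ and $\|z\|_{(k)}<\infty$, then $\|z-z_\epsilon^h\|_{(0)}=O(h^k)$, uniformly for $0<\epsilon\le h^{2k-2}$.*

*Proof:* Extend the new inner product to $Y$ by taking its orthogonal sum with the old one on $(BV^h)^\perp$. The resulting norm is uniformly equivalent to $\|\cdot\|_Y$. In (2.3), the solution $y$ is unchanged, and the multiplier changes but remains uniformly bounded. Thus (2.7), (2.9), and the proof of Theorem 3.1 remain valid.

For $k\ge3r+1$, (4.1) and (2.7) give $\gamma=O(h)$ and $\rho=O(h^{k-1}+\sqrt\epsilon)$. The conclusion follows from (2.9). □

For linear and quadratic elements, a single computable, symmetric, positive definite system with $\epsilon=h^k$ therefore gives an optimally accurate velocity and pressure. The lower bounds of §5 have been proved only for the exact negative norm.
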